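# Finite-Sample Likelihood Radii of Optimal Order for Structured Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust Markov decision processes (MDPs) derive performance guarantees from a confidence region for the transition kernel. If the kernel is affine in $q$ parameters from a compact convex set, the standard region contains all parameters whose log-likelihood is within $\delta$ of the maximum. The usual radius $\delta\approx q/2$ is justified only asymptotically. We determine, up to constant factors, the smallest radius that is valid for a single history of $n$ transitions under a stationary policy. At a fixed confidence level of at least $1/2$, and in the worst case over models with at most $S$ states and mixing time at most $\tau$, this radius is of order
$$q\,\log\big(2+\min\{S/q,\ \tau,\ n/q\}\big),$$
provided that $2\le q\le n$ and $S,\tau,n\ge81$. The upper bound stays bounded as $n$ grows, and it requires neither irreducibility, nor identifiability, nor lower bounds on the transition probabilities. The lower bound concerns the guarantee itself: with a radius of smaller order, the promised reward can exceed the best achievable reward with probability above $1/2$.

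**Notation** We write $\operatorname{vol}$ for Lebesgue measure on $\mathbb R^q$ and $\|\cdot\|_{\rm TV}\in[0,1]$ for the total variation distance. Logarithms are natural unless a base is shown. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

## 1 Introduction

A robust Markov decision process (MDP) supplies a policy together with a number, and the policy's expected total reward is meant to reach that number with probability $1-\beta$ [7, 15]. Whether it does so depends on the size of the uncertainty set. This paper determines how large the set must be when it is built from the likelihood of one observation history.

We use the model of Wiesemann, Kuhn and Rustem [21]. There are finite sets $\mathcal S=\{1,\dots,S\}$ of states and $\mathcal A$ of actions, known rewards $r(s,a,s')\ge0$, an initial distribution $p_0$ and a discount factor $\lambda\in(0,1)$. The transition probabilities $p^\xi(s'|s,a)$ are affine in a parameter $\xi\in\Xi^0\subset\mathbb R^q$. This parametrisation encodes structural information, such as a failure rate that many states share. The value of a policy $\pi$ is
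$$V(\pi;\xi):=\mathbb E^{p^\xi,\pi}\Big[\sum_{t=0}^\infty\lambda^t r(s_t,a_t,s_{t+1})\ \Big|\ s_0\sim p_0\Big].$$
The decision maker observes a history $(s_1,a_1,\dots,s_n,a_n,s_{n+1})$ under the true parameter $\xi^0$ and a stationary policy $\pi^0$. She forms the log-likelihood $\ell_n(\xi):=\sum_{t=1}^n\log p^\xi(s_{t+1}|s_t,a_t)$ and sets
$$\Xi_\delta:=\Big\{\xi\in\Xi^0:\ \ell_n(\xi)\ge\max_{\Xi^0}\ell_n-\delta\Big\},\qquad z_\delta(\pi):=\min_{\xi\in\Xi_\delta}V(\pi;\xi).\tag{1}$$
We call $\delta$ the *radius*. Whenever $\xi^0\in\Xi_\delta$, the guarantee $z_\delta(\pi)\le V(\pi;\xi^0)$ holds for all policies at once.

In [21, Section 5.2], the radius is half of a $\chi^2$ quantile with at most $q$ degrees of freedom. This choice rests on Wilks' theorem for Markov chains [2], which fixes an irreducible model and lets $n$ tend to infinity. The length of history needed depends on the unknown kernel. Martingale arguments give radii that are valid for every $n$, but these are of order $q\log(2+n/q)$ and grow without bound.

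Neither order is correct in general. When states share parameters, the current state decides which combination of parameters the next transition measures, and the current state depends on earlier outcomes. The MDP therefore acts as an adaptive experimenter even under a stationary policy. We show that the effect of this adaptivity is governed by the memory of the process, measured either by its number of states or by the time it takes to forget.

Our contributions are the following.

1. For every fixed confidence level, we prove that a radius of order $q\log(2+\min\{S/q,\tau,n/q\})$ is valid for all affine models, all stationary policies and all $n$. Here $\tau\le\infty$ is the mixing time under $\pi^0$. The bounds in terms of $S$ and $\tau$ are new. The first of them depends only on known quantities, and it is of order $q$ whenever $q\ge S$.

2. For $2\le q\le n$ and $S,\tau,n\ge81$, we prove a matching lower bound. The instances satisfy assumptions (A1)–(A3) of [21], and they invalidate the performance guarantee as well as the coverage. In particular, no constant multiple of the $\chi^2$ radius is valid for all structured models.

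3. We deduce finite-sample bounds for robust policy evaluation and improvement. The upper bound also extends to historical policies with a finite, unobserved memory.

Our constants are large, and we have not optimised them. The results identify the order of the radius and do not affect the computational complexity of (1).

The asymptotic calibration of [21] remains in use in algorithms for non-rectangular uncertainty sets [11]. For independent data, finite-sample versions of Wilks' theorem are known for the multinomial distribution [1] and under moment or complexity conditions [4, 18]. For irreducible chains without structural information, Li *et al.* [12] give a finite-sample bound with a term of order $S^2\log n$; see also [14] for estimation without mixing assumptions. Schnitzer *et al.* [17] treat parametric MDPs by mapping confidence sets for individual state-action pairs into the parameter space. Our bound in terms of $n$ is essentially known. It follows from the shrinking argument for universal portfolios [3, 5], which Lee *et al.* [10] apply to likelihood regions. We combine that argument with exponential inequalities for the Hellinger distance, as in [22]. Lattimore [9] shows that a logarithmic penalty is unavoidable in regression with adaptively chosen covariates. Our lower bound realises this steering effect within a small, time-homogeneous Markov chain.

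Section 2 states the main results, which we prove in Sections 3 and 4. Section 5 applies them to policy evaluation and improvement. Section 6 presents an example, and Section 7 concludes.

## 2 The Smallest Valid Radius

An *instance* consists of an MDP as above, a compact convex set $\Xi^0\subset\mathbb R^q$ with nonempty interior on which all $p^\xi(\cdot|s,a)$ are probability vectors, a point $\xi^0\in\Xi^0$, a stationary policy $\pi^0$ and a distribution for $s_1$. The number of actions is unrestricted, and $\pi^0$ need not be known.

The observed states form a Markov chain (MC) with kernel $\widehat P_{ss'}:=\sum_a\pi^0(a|s)\,p^{\xi^0}(s'|s,a)$. Its *mixing time* is
$$\tau:=\inf\Big\{t\ge1:\ \max_{s,s'}\big\|\widehat P^t_{s\cdot}-\widehat P^t_{s'\cdot}\big\|_{\rm TV}\le1/2\Big\}\in\mathbb N\cup\{\infty\}.$$
Let $n_s$ be the number of periods $t\le n$ with $s_t=s$. We call $s$ *visited* if $n_s\ge1$. We measure estimation errors through
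$$h_{sa}^2(\xi):=\sum_{s'}\Big(\sqrt{p^\xi(s'|s,a)}-\sqrt{p^{\xi^0}(s'|s,a)}\Big)^2.$$

**Theorem 2.1 (Sufficient Radius)** *There is an absolute constant $C$ with the following property. Consider any instance, any $n\ge1$ and any $\beta\in(0,1/2]$, and set $b:=\min\{1/\beta,\ \log(2S/\beta)\}$. If*
$$\delta\ \ge\ C\Big[q\log\big(2+\min\{bS/q,\ \tau,\ n/q\}\big)+\log(1/\beta)\Big],\tag{2}$$
*then with probability at least $1-\beta$ we have*
$$\xi^0\in\Xi_\delta\qquad\text{and}\qquad\sum_{s,a}n_s\,\pi^0(a|s)\,h^2_{sa}(\xi)\le200\,\delta\quad\forall\,\xi\in\Xi_\delta.\tag{3}$$

**Theorem 2.2 (Necessary Radius)** *There is an absolute constant $c>0$ with the following property. Let $2\le q\le n$ and $S,\tau,n\ge81$, where $\tau=\infty$ is allowed. Then there is an instance with at most $q$ parameters, at most $S$ states and mixing time at most $\tau$ such that:*

*(a) $\Xi^0$ is a polytope, $\xi^0\in\operatorname{int}\Xi^0$, and the MC is irreducible;*

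*(b) one stationary policy $\pi$ is optimal under every $\xi\in\Xi^0$;*

*(c) $\mathbb P\big(z_\delta(\pi)>V(\pi;\xi^0)\big)>1/2$ whenever $0\le\delta\le c\,q\log(2+\min\{S/q,\tau,n/q\})$.*

Since $b\le1/\beta$, the two theorems match for fixed $\beta$.

**Corollary 2.3** *Fix $\beta\in(0,1/2]$, and let $q,S,\tau,n$ be as in Theorem 2.2. Consider all instances with at most $q$ parameters, at most $S$ states and mixing time at most $\tau$. The infimum of the radii for which $\mathbb P(\xi^0\in\Xi_\delta)\ge1-\beta$ in all these instances equals*
$$q\log\big(2+\min\{S/q,\ \tau,\ n/q\}\big)$$
*up to factors that depend only on $\beta$. The same holds if we merely require $\mathbb P(z_\delta(\pi)\le V(\pi;\xi^0))\ge1-\beta$ for each fixed policy $\pi$.*

**Remark 2.4 (Policies with Memory)** *Suppose that the historical policy draws $a_t$ given $s_t$ and an internal state in $\{1,\dots,M\}$. Suppose that the internal state is updated by a time-invariant, possibly randomised rule that does not involve $\xi$. Appending it to $s_t$ gives an affine model under a stationary policy, and $\ell_n$ changes only by a term that is free of $\xi$. Theorem 2.1 thus applies with $SM$ states and the mixing time of the enlarged MC. The internal state need not be observed.*

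## 3 Sufficient Radii

We first reduce Theorem 2.1 to a geometric question: how well can a certain random convex set be guessed before the history is observed? We then answer this question in terms of $n$, $\tau$ and $S$, respectively. Throughout the section we translate $\Xi^0$ so that $\xi^0=0$, and we assume that $\delta\ge q+\log(1/\beta)$.

### 3.1 Reduction to a Volume Estimate

For a transition $e=(s,a,s')$ with $\pi^0(a|s)\,p^0(s'|s,a)>0$, set
$$u_e(\xi):=p^\xi(s'|s,a)/p^0(s'|s,a)-1.$$
This is a linear function on $\mathbb R^q$. Let $\mathbb E_s$ denote the expectation over a transition out of $s$ under $\pi^0$ and $p^0$. On $\Xi^0$ we have $u_e\ge-1$ and $\mathbb E_su_e\le0$. If $e_t$ is the $t$th observed transition, then
$$L(\xi):=\ell_n(\xi)-\ell_n(0)=\sum_{t=1}^n\log\big(1+u_{e_t}(\xi)\big)$$
is concave on $\Xi^0$. Let $\phi(u):=u^2$ for $|u|\le1$ and $\phi(u):=2|u|-1$ otherwise, and define
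$$\psi_s(\xi):=\mathbb E_s\phi(u_e(\xi))+|\mathbb E_su_e(\xi)|,\qquad\Psi(\xi):=\sum_sn_s\psi_s(\xi).$$

We call $f:\mathbb R^q\to\mathbb R_+$ *admissible* if it is convex and even, $f(0)=0$, and $f(tx)\le t^2f(x)$ for $t\ge1$. All non-negative combinations of the $\psi_s$ are admissible. An admissible function satisfies
$$f(tx)\le tf(x)\quad\text{for }t\in[0,1],\qquad f\Big(\frac{x+y}2\Big)\ge\frac{f(x)}8-\frac{f(y)}4.\tag{4}$$
The second inequality follows by applying $f(v+w)\le4f(\frac{v+w}2)\le2f(v)+2f(w)$ to $v=x+y$ and $w=-y$.

**Lemma 3.1** *For every $\xi\in\Xi^0$, the following statements hold.*

*(a) $\sum_a\pi^0(a|s)\,h^2_{sa}(\xi)\le\psi_s(\xi)\le4$ for all $s$.*

*(b) $\mathbb E\exp\big(L(\xi)/2+\Psi(\xi)/24\big)\le1$.*

*(c) If $2\xi\in\Xi^0$, then $\mathbb E\exp\big(-L(\xi)-2\Psi(\xi)\big)\le1$.*

**Proof** Write $u=u_e(\xi)$, $m:=-\mathbb E_su\ge0$ and
$$g(u):=(\sqrt{1+u}-1)^2=u^2/(1+\sqrt{1+u})^2.$$
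The denominator lies in $[1,6]$ for $|u|\le1$ and in $[u,6u]$ for $u>1$. Hence $\phi/12\le g\le\phi$ on $[-1,\infty)$.

The left-hand side of (a) equals $\mathbb E_sg(u)+m$, which gives the first inequality. The second follows from $\phi(u)\le2|u|$ and $\mathbb E_s|u|\le2-m$.

Next, $\mathbb E_s\sqrt{1+u}=1-m/2-\mathbb E_sg(u)/2\le e^{-\psi_s(\xi)/24}$. If $2\xi\in\Xi^0$, then $u\ge-1/2$, so
$$(1+u)^{-1}=1-u+u^2/(1+u)\le1-u+2\phi(u)$$
and $\mathbb E_s(1+u)^{-1}\le e^{2\psi_s(\xi)}$. Conditioning on the past in each period proves (b) and (c). ■

Set $R:=200\,\delta$ and
$$\mathcal K:=\{\xi\in\Xi^0:\ \Psi(\xi)\le R\}.$$
This random convex set contains the origin and has positive volume.

**Definition 3.2** *The set $\mathcal K$ has* cost at most $\Gamma\ge0$ *if there is a non-random function $\rho\ge0$ with $\int\rho\le1$ such that, with probability at least $1-\beta/2$, we have $\rho\ge e^{-\Gamma}/\operatorname{vol}(\mathcal K)$ throughout $\mathcal K$.*

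**Proposition 3.3** *If $\mathcal K$ has cost at most $\Gamma$ and $\delta\ge10\,[\Gamma+q\log2400+\log(4/\beta)]$, then (3) holds with probability at least $1-\beta$.*

**Proof** By Lemma 3.1, Fubini's theorem and Markov's inequality, the bounds
$$\int_{\Xi^0}e^{L/2+\Psi/24}\rho\le\frac4\beta\qquad\text{and}\qquad\int_{\Xi^0/2}e^{-L-2\Psi}\rho\le\frac4\beta\tag{5}$$
hold together with probability at least $1-\beta/2$. Fix a history that satisfies (5) and the inequality in Definition 3.2.

Let $\epsilon:=1/1200$ and $\Lambda:=\Gamma+q\log(2/\epsilon)+\log(4/\beta)\le\delta/10$. Fix $x\in\mathcal K$ with $L(x)>-\infty$, let $y$ be uniform on $\epsilon\mathcal K$, and put $z:=(x+y)/2$. Both $y$ and $z$ are uniform on subsets of $\mathcal K$ of volume at least $(\epsilon/2)^q\operatorname{vol}(\mathcal K)$, and $y\in\Xi^0/2$. Jensen's inequality and (5) therefore give
$$\mathbb E_y\big[L(z)/2+\Psi(z)/24\big]\le\Lambda,\qquad\mathbb E_y\big[-L(y)-2\Psi(y)\big]\le\Lambda.$$
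Concavity gives $L(z)\ge(L(x)+L(y))/2$. By (4), we have $\Psi(y)\le\epsilon R$ and $\Psi(z)\ge\Psi(x)/8-\epsilon R/4$. Combining these estimates yields
$$L(x)+\Psi(x)/48\ \le\ 5\Lambda+3\epsilon R\ \le\ \delta\qquad\forall\,x\in\mathcal K.\tag{6}$$

For $\xi\in\Xi^0\setminus\mathcal K$, choose $t\in(0,1)$ with $\Psi(t\xi)=R$. By concavity and (6), $tL(\xi)\le L(t\xi)<-\delta$, and thus $L(\xi)<-\delta$. Together with (6), this shows that $L\le\delta$ on $\Xi^0$, that is, $0\in\Xi_\delta$. It also shows that $\Xi_\delta\subseteq\{L\ge-\delta\}\subseteq\mathcal K$. Lemma 3.1 (a) completes the proof. ■

### 3.2 Short Histories and Short Mixing Times

**Proposition 3.4** *The set $\mathcal K$ has cost at most $q\log(1+n/q)$.*

**Proof** We have $\Psi\le4n$ on $\Xi^0$ and $R\ge4q$. By (4), $\mathcal K$ contains $(1+n/q)^{-1}\Xi^0$. Take $\rho$ to be the uniform density on $\Xi^0$. ■

If $\tau<\infty$, the MC has a unique stationary distribution $\mu$. We compare $\Psi$ with the non-random admissible function $\overline\Psi:=n\sum_s\mu_s\psi_s$.

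**Lemma 3.5** *If $\tau<\infty$, then every $\xi\in\Xi^0$ satisfies*
$$\mathbb E\exp\Big(\frac{\Psi(\xi)-2\overline\Psi(\xi)}{16\tau}\Big)\le2\qquad\text{and}\qquad\mathbb E\exp\Big(\frac{\overline\Psi(\xi)-2\Psi(\xi)}{16\tau}\Big)\le2.$$

**Proof** Let $f_s:=\psi_s(\xi)/4\in[0,1]$ and $\bar f:=\mu^\top f$. The entries of $\widehat P^tf$ differ by at most $2^{-\lfloor t/\tau\rfloor}$. Hence $g:=\sum_{t\ge0}(\widehat P^tf-\bar f)$ solves $g-\widehat Pg=f-\bar f$, and its entries differ by at most $2\tau$. Shifting and scaling $g$, we obtain $w\in[1,2]^S$ with $w-\widehat Pw=(f-\bar f)/(2\tau)$. Then
$$\log\frac{w_s}{(\widehat Pw)_s}\ \ge\ 1-\frac{(\widehat Pw)_s}{w_s}\ \ge\ \frac{f_s/2-\bar f}{2\tau}.$$
The product $\prod_{t=1}^nw_{s_{t+1}}/(\widehat Pw)_{s_t}$ has expectation one, and it is at least $\frac12\prod_{t=1}^nw_{s_t}/(\widehat Pw)_{s_t}$. This proves the first bound. Replacing $w$ with $3-w$ proves the second. ■

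**Proposition 3.6** *If $\tau<\infty$, then $\mathcal K$ has cost at most $q\log(4800\,\tau)+\log2$.*

**Proof** Let $\rho$ be the uniform density on $\overline{\mathcal K}:=\{\xi\in\Xi^0:\overline\Psi(\xi)\le400\tau R\}$. With probability at least $1-\beta/2$, both exponentials in Lemma 3.5 have $\rho$-average at most $8/\beta$. Fix such a history.

Let $x\in\mathcal K\cap\overline{\mathcal K}$, let $y$ be uniform on $\overline{\mathcal K}/100$, and put $z:=(x+y)/2$. Since $q\log200+\log(8/\beta)\le R$, Jensen's inequality gives, as in the proof of Proposition 3.3,
$$\mathbb E_y\big[\Psi(y)-2\overline\Psi(y)\big]\le16\tau R,\qquad\mathbb E_y\big[\overline\Psi(z)-2\Psi(z)\big]\le16\tau R.$$
As $\overline\Psi(y)\le4\tau R$, the first bound implies $\mathbb E_y\Psi(y)\le24\tau R$. In the second bound we use $\overline\Psi(z)\ge\overline\Psi(x)/8-\tau R$ and $2\Psi(z)\le R+\Psi(y)$. This gives $\overline\Psi(x)\le336\tau R$.

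If $\mathcal K$ had a point outside $\overline{\mathcal K}$, the segment joining it to the origin would contain some $x\in\mathcal K$ with $\overline\Psi(x)=400\tau R$. We have just excluded this, so $\mathcal K\subseteq\overline{\mathcal K}$.

Finally, $\Psi(y)\le48\tau R$ on at least half of $\overline{\mathcal K}/100$, and $y/(48\tau)\in\mathcal K$ for each such $y$. Hence $\operatorname{vol}(\mathcal K)\ge\frac12(4800\tau)^{-q}\operatorname{vol}(\overline{\mathcal K})$. ■

### 3.3 Small State Spaces

Without mixing, $\Psi$ need not be close to any non-random function. We show instead that $\mathcal K$ is determined, up to a controlled change in volume, by the approximate visit counts of only $O(q)$ states, and that these counts can be guessed.

We use the following inequality of Lovász and Simonovits [13], in the form given by Guédon [6]. If $\nu$ is a log-concave probability measure on $\mathbb R^q$ and $U=-U$ is closed and convex, then
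$$1-\nu(tU)\le(1-\nu(U))^{(t+1)/2}\qquad\forall\,t\ge1.\tag{7}$$
In the next proof, the idea of ranking summands by their means under a log-concave density comes from [8].

**Lemma 3.7** *Let $f_1,\dots,f_m$ be admissible, and set $Z(B):=\int_{\Xi^0}\exp(-\sum_{i\in B}f_i)$. There is a nonempty set $B\subseteq\{1,\dots,m\}$ with $|B|\le130q$ and*
$$Z(B)\le(1+m/q)^{30q}\,Z(\{1,\dots,m\}).$$

**Proof** We show that every $B$ with $|B|>130q$ contains an index $i$ with
$$Z(B\setminus\{i\})\le e^{30q/|B|}\,Z(B).\tag{8}$$
The lemma then follows by removing indices one at a time, since $\sum_{130q<j\le m}1/j\le\log(1+m/q)$.

Let $F:=\sum_{i\in B}f_i$, and let $\nu_B$ be the probability measure on $\Xi^0$ with density $e^{-F}/Z(B)$. For $t\in(0,1)$, inequality (4) and $t\,\Xi^0\subseteq\Xi^0$ give
$$\int_{\Xi^0}e^{-tF(x)}\,dx\le\int_{\Xi^0}e^{-F(tx)}\,dx\le t^{-q}Z(B).$$
By Jensen's inequality, $(1-t)\int F\,d\nu_B\le-q\log t$. Letting $t\to1$ yields $\int F\,d\nu_B\le q$. Hence some $i\in B$ satisfies $\int f_i\,d\nu_B\le\eta:=q/|B|<1/130$.

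Put $\nu:=\nu_{B\setminus\{i\}}$ and $U:=\{f_i\le10\eta\}$, so that $\nu_B(U)\ge9/10$. On $3U$ we have $f_i\le90\eta<\log2$. Since $d\nu_B/d\nu$ is proportional to $e^{-f_i}$,
$$\frac{\nu(3U\setminus U)}{\nu(U)}\le2\,\frac{\nu_B(3U\setminus U)}{\nu_B(U)}\le\frac29.$$
By (7) with $t=3$, the left-hand side is at least $1-\nu(U)$. A second application of (7) now gives $\nu(f_i>10\eta t^2)\le(2/9)^{(t+1)/2}$ for all $t\ge1$. Therefore
$$\int f_i\,d\nu\le10\eta\Big(1+\int_1^\infty2t\,(2/9)^{(t+1)/2}\,dt\Big)\le30\eta.$$
Jensen's inequality gives $Z(B)/Z(B\setminus\{i\})=\int e^{-f_i}d\nu\ge e^{-30\eta}$, which is (8). ■

For a visited state $s$, let $\sigma^n_s:=\lfloor\log_2n_s\rfloor$. There are about $\log_2n$ possible values of $\sigma^n_s$. Nevertheless, these values can be guessed at a price that does not depend on $n$.

**Lemma 3.8** *There are non-random weights $w(B,\sigma)\ge0$, indexed by the nonempty sets $B\subseteq\mathcal S$ and the vectors $\sigma\in\mathbb Z^B$, that sum to at most one and have the following property. With probability at least $1-\beta/2$, every nonempty set $B$ of visited states satisfies*
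$$-\log w\big(B,(\sigma^n_s)_{s\in B}\big)\le C\,|B|\log(2bS/|B|)+C\log(2S/\beta).$$

**Proof** See Appendix A. ■

**Proposition 3.9** *The set $\mathcal K$ has cost at most $C\,[\,q\log(2+bS/q)+\log(1/\beta)\,]$.*

**Proof** Let $\rho_{B,\sigma}$ be the probability density on $\Xi^0$ proportional to $\exp(-\frac qR\sum_{s\in B}2^{\sigma_s}\psi_s)$, and set $\rho:=\sum_{B,\sigma}w(B,\sigma)\,\rho_{B,\sigma}$.

Fix a history for which the conclusion of Lemma 3.8 holds. Apply Lemma 3.7 to the functions $f_s:=\frac qR2^{\sigma^n_s}\psi_s$ of the visited states. Their sum $F$ lies between $q\Psi/(2R)$ and $q\Psi/R$. By (4), $\{\xi\in\Xi^0:\Psi(\xi)\le tR\}\subseteq t\mathcal K$ for $t\ge1$. Hence
$$\int_{\Xi^0}e^{-F}\le\operatorname{vol}(\mathcal K)\int_0^\infty e^{-x}\big(1+(2x/q)^q\big)\,dx\le3^q\operatorname{vol}(\mathcal K).$$
Let $B$ be the set from Lemma 3.7, and let $\sigma:=(\sigma_s^n)_{s\in B}$. Since $\sum_{s\in B}f_s\le q$ on $\mathcal K$, we have
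$$\rho_{B,\sigma}\ge(3e)^{-q}(1+S/q)^{-30q}/\operatorname{vol}(\mathcal K)\qquad\text{on }\mathcal K.$$

It remains to bound the weight $w(B,\sigma)$. The function $k\mapsto k\log(1+2bS/k)$ is increasing and $|B|\le130q$, so $|B|\log(2bS/|B|)\le Cq\log(2+bS/q)$. Moreover, $(2+S/q)^q\ge2+S$ implies $\log(2S)\le2q\log(2+S/q)$. The assertion follows from Lemma 3.8. ■

**Proof of Theorem 2.1** Insert the smallest of the costs in Propositions 3.4, 3.6 and 3.9 into Proposition 3.3. ■

**Remark 3.10 (Finite Horizon MDPs)** *Suppose that some state $o$ is reached from every state in at most $T\ge1$ steps on average. In Lemma 3.5 we may then take $g_s$ to be the expected sum of $f-\bar f$ before the first visit to $o$, starting from $s$. The entries of this vector differ by at most $T$, so Theorem 2.1 holds with $T$ in place of $\tau$. For a finite horizon MDP that is restarted every $T$ periods, a radius of $C[q\log(2+T)+\log(1/\beta)]$ is thus valid for any number of states and episodes.*

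## 4 Necessary Radii

We construct two models in which $\xi^0=0$ has a much smaller likelihood than some other parameter. We then attach rewards that turn this into a false guarantee. As before, $L=\ell_n-\ell_n(0)$. We use the inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$.

The first model performs a binary search on pure noise. Each level of the search produces a constant amount of spurious evidence. Later levels are positioned so that they do not contradict it.

**Lemma 4.1** *Let $J,K\ge1$ be integers, $M:=9^{K+1}$ and $n\ge JM$. There is an irreducible model with one action, at most $JM$ states and the parameter set*
$$\Xi^0=\big\{(x_j,x_j')_{j=1}^J:\ 0\le x_j\le1/2,\ |x_j'|\le x_j/2\ \ \forall j\big\}$$
*whose mixing time is at most $M$ for all parameters near $0$. Under $\xi^0=0$, we have $\max_{\Xi^0}L\ge cJK$ with probability at least $0.65$.*

**Proof** The model consists of a hub and $J$ blocks. A state of block $j$ records a level $k\in\{1,\dots,K\}$, signs $y_1,\dots,y_{k-1}\in\{\pm1\}$ and an integer position in $(-3^k,3^k)$. Set $\theta_k:=\sum_{l<k}y_l3^{-l}$, so that $|\theta_k|<1/2$. The position increases by one with probability
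$$\tfrac12\big(1+x_j'-\theta_kx_j\big)\in[\tfrac14,\tfrac34]$$
and decreases by one otherwise. A step that would reach $\pm3^k$ sets $y_k:=\pm1$. It leads to position $0$ of level $k+1$ if $k<K$, and to the hub if $k=K$.

The *root* of a block is position $0$ of level $1$. The hub moves to each root with probability $1/(40n)$ and stays in place otherwise. The history starts at the root of block $1$. The MC is irreducible and has $1+J\sum_{k\le K}2^{k-1}(2\cdot3^k-1)\le JM$ states.

Let $\xi^0=0$. A level $k$ lasts $9^k$ steps on average from position $0$, and fewer from other positions. The hub is thus reached from every state in fewer than $M/8$ steps on average. After $M$ steps, the MC is therefore at the hub with probability at least $1-1/8-JM/(40n)\ge0.85$. This probability stays above $1/2$ for parameters near $0$, which bounds the mixing time.

Continue the MC indefinitely, and call a passage through a block a *run*. Consider the first $N:=1+\lfloor J/1600\rfloor\le J$ runs. We call such a run *spoiled* if its block was used by an earlier run or is entered again within $n$ steps of its end. Each run is spoiled with probability at most $(N-1)/J+1/40\le1/20$. Let $T_{ik}$ be the duration of level $k$ in run $i$. Markov's inequality gives three bounds.

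- The expected time to complete $N$ runs is at most $NM/8+40n(N-1)/J\le0.15n$. All $N$ runs therefore belong to the history with probability at least $0.85$.
- At least $N/2$ of these runs are unspoiled with probability at least $0.9$.
- We have $\sum_{i\le N}\sum_kT_{ik}9^{-k}\le10NK$ with probability at least $0.9$.

Assume that all three events occur, which happens with probability at least $0.65$. For the block $j$ of each unspoiled run, set $(x_j,x_j'):=\eta\,(1,\theta_{K+1})$, where $\eta:=1/180$ and $\theta_{K+1}$ is computed from the signs of that run. Set all other parameters to zero. The resulting point $\xi$ lies in $\Xi^0$.

At level $k$ of an unspoiled run $i$, the quantity
$$x_j'-\theta_kx_j=\eta\sum_{l=k}^Ky_l3^{-l}$$
has sign $y_k$ and absolute value between $\frac12\eta3^{-k}$ and $\frac32\eta3^{-k}$. The steps taken at this level sum to $y_k3^k$. The level therefore contributes at least $\eta/2-\frac94\eta^2T_{ik}9^{-k}$ to $L(\xi)$. Transitions outside the unspoiled runs contribute zero. Hence
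$$L(\xi)\ge NK\big(\eta/4-22.5\,\eta^2\big)=NK/1440.$$
Since $N\ge J/1600$, the assertion follows. ■

**Lemma 4.2** *There is an absolute constant $q_0$ such that for $n\ge q\ge q_0$ there is an irreducible model with two states, mixing time $1$ and $\Xi^0=[0,1/2]^q$ with the following property. Under $\xi^0=0$, we have $\max_{\Xi^0}L\ge q/400$ with probability at least $0.65$.*

**Proof** In both states, action $j\in\{1,\dots,q\}$ leads to state $1$ with probability $(1+\xi_j)/2$. Let $\pi^0$ be uniform. The number of distinct observed actions has mean at least $(1-1/e)q$. As a sum of negatively correlated indicators, it has variance at most $q/4$.

Condition on the actions. If action $j$ is played $m_j\ge1$ times, let $D_j$ be the number of its moves to state $1$ minus the number of its moves to state $2$. The $D_j$ are independent and symmetric, with $\mathbb ED_j^2=m_j$ and $\mathbb ED_j^4\le3m_j^2$. The Paley–Zygmund inequality gives $\mathbb P(D_j\ge\sqrt{m_j}/2)\ge3/32$.

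For large $q$, two applications of Chebyshev's inequality show that, with probability at least $0.65$, at least $q/25$ observed actions satisfy $D_j\ge\sqrt{m_j}/2$. Set $\xi_j:=1/(4\sqrt{m_j})$ for these actions and $\xi_j:=0$ otherwise. Each of them contributes at least $\xi_jD_j-m_j\xi_j^2\ge1/16$ to $L(\xi)$. ■

**Proof of Theorem 2.2** Let $m:=\min\{S/q,\tau,n/q\}$. We choose a model as follows.

- If $m\ge81$, use Lemma 4.1 with $J=\lfloor q/2\rfloor$ and $K=\lfloor\log_9m\rfloor-1$.
- If $m<81$ and $q<q_0$, use Lemma 4.1 with $J=K=1$.
- If $m<81$ and $q\ge q_0$, use Lemma 4.2.

In each case the model respects the bounds $q$, $S$ and $\tau$. Let $\bar\delta:=cq\log(2+m)$ with $c$ sufficiently small. Under $\xi^0=0$, we then have $0\notin\Xi_{\bar\delta}$ with probability at least $0.65$.

Let $\bar x(\xi)$ be the average of the $x_j$ in the first model and of the $\xi_j$ in the second. On $\Xi^0$, this linear function takes values in $[0,1/2]$ and vanishes only at the origin. Add an action that $\pi^0$ never plays. From every state, it leads to one fixed state with probability $(1+\bar x(\xi))/2$ and reward $1$, and to another fixed state otherwise. All other rewards are zero. The policy $\pi$ that always plays the new action is optimal under every $\xi$, and
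$$V(\pi;\xi)=\frac{1+\bar x(\xi)}{2(1-\lambda)}.$$
Since $\Xi_{\bar\delta}$ is compact, $0\notin\Xi_{\bar\delta}$ implies $z_{\bar\delta}(\pi)>V(\pi;0)$.

There are finitely many histories, their probabilities are continuous in $\xi^0$, and $z_{\bar\delta}(\pi)$ depends only on the history. We can thus move $\xi^0$ slightly into the interior of $\Xi^0$ while keeping the bound on the mixing time and $\mathbb P(z_{\bar\delta}(\pi)>V(\pi;\xi^0))>1/2$. As $z_\delta(\pi)$ is non-increasing in $\delta$, claim (c) holds for all $\delta\le\bar\delta$. ■

## 5 Robust Policy Evaluation and Improvement

The second part of (3) limits the conservatism of the guarantee. We show this through a variance argument familiar from offline reinforcement learning [19, 20].

Let $\bar v:=\max_{s,a,s'}r(s,a,s')/(1-\lambda)$. For a stationary policy $\pi$, let $d_{sa}$ be the expected discounted number of times that $\pi$ plays $(s,a)$ under $\xi^0$ and $p_0$. Let $\gamma_n(\pi)$ be the smallest number $\gamma\ge0$ with
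$$\sum_{s,a}d_{sa}\,h^2_{sa}(\xi)\le\gamma\sum_{s,a}n_s\,\pi^0(a|s)\,h^2_{sa}(\xi)\qquad\forall\,\xi\in\Xi^0,$$
and let $\gamma_n(\pi):=\infty$ if there is none. This coefficient is at most the largest ratio $d_{sa}/(n_s\pi^0(a|s))$ with $d_{sa}>0$. Structural information can keep it finite even if $\pi$ visits unobserved states.

**Theorem 5.1** *Let $\delta$ satisfy (2). With probability at least $1-\beta$, every policy satisfies $z_\delta(\pi)\le V(\pi;\xi^0)$, and every stationary policy satisfies*
$$z_\delta(\pi)\ge V(\pi;\xi^0)-71\,\bar v\sqrt{\delta\,\gamma_n(\pi)}.$$
*On the same event, if $\widehat\pi$ maximises $z_\delta$ over the stationary policies and $\pi^*$ is a stationary policy that is optimal under $\xi^0$, then*
$$V(\widehat\pi;\xi^0)\ge z_\delta(\widehat\pi)\ge V(\pi^*;\xi^0)-71\,\bar v\sqrt{\delta\,\gamma_n(\pi^*)}.$$

**Proof** Fix a stationary $\pi$ and $\xi\in\Xi^0$, and put $H^2:=\sum d_{sa}h_{sa}^2(\xi)$. In view of (3) and $5\sqrt{200}\le71$, it suffices to show that $|V(\pi;\xi)-V(\pi;\xi^0)|\le5\bar vH$. This is trivial for $H>1/5$, so let $H\le1/5$.

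Let $v\in[0,\bar v]^S$ be the reward to-go of $\pi$ under $\xi$. Set $y_{sa}(s'):=r(s,a,s')+\lambda v_{s'}$ and
$$\Delta_{sa}:=\sum_{s'}\big(p^\xi-p^{\xi^0}\big)(s'|s,a)\,y_{sa}(s').$$
The Bellman equation gives $V(\pi;\xi)-V(\pi;\xi^0)=\sum d_{sa}\Delta_{sa}$. We bound $X:=\sum d_{sa}|\Delta_{sa}|$.

Let $\varsigma^2_{sa}$ be the variance of $y_{sa}$ under $p^{\xi^0}(\cdot|s,a)$. We centre $y_{sa}$ and use the identity $p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2$ to obtain
$$|\Delta_{sa}|\le2h_{sa}\varsigma_{sa}+\bar vh_{sa}^2.$$
Let $Q_{sa}$ be the mean of $y_{sa}$ under $p^\xi(\cdot|s,a)$. By convexity, $y_{sa}(s')^2\le\bar v\,r(s,a,s')+\lambda v_{s'}^2$. Hence
$$\varsigma_{sa}^2\le\sum_{s'}p^{\xi^0}(s'|s,a)\big[\bar v\,r(s,a,s')+\lambda v_{s'}^2\big]-Q_{sa}^2+2\bar v|\Delta_{sa}|.$$
We have $\sum_a\pi(a|s)Q_{sa}^2\ge v_s^2$ and $\lambda\sum_{s,a}d_{sa}p^{\xi^0}(s'|s,a)\le\sum_ad_{s'a}$. Summing with weights $d_{sa}$ therefore yields
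$$\sum d_{sa}\varsigma_{sa}^2\le\bar v^2+2\bar vX\le(\bar v+X)^2.$$
By the Cauchy–Schwarz inequality, $X\le2H(\bar v+X)+\bar vH^2$. For $H\le1/5$ this implies $X\le5\bar vH$. ■

If the MC is irreducible and $\pi^0$ plays every action with positive probability, then $\gamma_n(\pi)=O(1/n)$ almost surely. Since $\delta$ can be chosen independently of $n$, the guarantee is then valid at each fixed sample size and its error bound decays like $n^{-1/2}$, with no logarithmic factor in $n$.

**Remark 5.2 (Quadratic Approximation)** *The algorithms in [21] replace $\ell_n$ with its second-order expansion at a maximiser $\xi^n$. Let $\omega_t$ be the ratio of the probabilities of the $t$th transition under $\xi$ and $\xi^n$, minus one, and let $g_t:=\omega_t-\log(1+\omega_t)\ge0$. For $\xi\in\Xi_\delta$ we have $-\sum\omega_t\ge0$ and $-\sum\omega_t+\sum g_t\le\delta$. Since $|\omega_t|\le g_t+\sqrt{2g_t}$, it follows that $-\sum\omega_t+\frac12\sum\omega_t^2\le\delta^2+2\delta$. The quadratic region of radius $\delta^2+2\delta$ thus contains $\Xi_\delta$ and inherits its coverage. We do not claim that this radius is optimal.*

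## 6 An Example with One Parameter

The constant in Theorem 2.2 is small. The following example shows that the loss of coverage can be substantial with few states, provided that their time scales are widely separated.

A machine passes through stages $k=1,\dots,K$, starting in stage $1$. In stage $k$ it advances with probability $\eta^k$, breaks down with probability $\epsilon\eta^k+\xi$ and otherwise stays. Breakdown and stage $K+1$ are absorbing, so $S=K+2$. The numbers $\epsilon$ and $\eta$ are known. The common shock rate $\xi\in[0,1/4]$ is unknown, and its true value is $0$.

Fix $K$ and $\epsilon$, let $n\to\infty$, and then let $\eta\to0$. A breakdown is observed with probability $1-(1+\epsilon)^{-K}$. Suppose that it occurs in stage $k$ at the $T$th transition. The time spent in earlier stages is negligible, so $X:=\epsilon\eta^kT$ converges in distribution to an exponential variable with mean $\epsilon/(1+\epsilon)$. If $X<1$, the parameter $\xi=(1-X)/T$ satisfies
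$$L(\xi)=\log(1/X)-1+X+o_{\mathbb P}(1).$$

For 90% confidence, the $\chi^2$ radius is $1.353$, while $\log(1/X)-1+X>1.4$ for $X\le0.1$. Take $S=50$ and $\epsilon=1/19$. In the limit, the nominal 90% region misses the true parameter with probability at least
$$(1-0.95^{48})(1-e^{-2})>0.79.$$

With $\epsilon=1/K$ and $K$ large, the same calculation gives $\max L\ge\log S-C$ with probability above $1/2$. Thus the term $\log S$ in Theorem 2.1 is needed for coverage even when $q=1$, if $n$ and $\tau$ are unrestricted.

## 7 Conclusion

We determined the order of the smallest valid likelihood radius for affinely parametrised MDPs observed under a stationary policy, at a fixed confidence level and in the parameter range of Theorem 2.2. In that range, a radius of order $q$ is uniformly valid precisely when $\min\{S/q,\tau,n/q\}$ is bounded. Otherwise it must be multiplied by the logarithm of this quantity. A valid radius can always be chosen from $q$, $S$ and $\beta$ alone.

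Three questions remain open. The first is to find constants small enough for routine use. The second is whether the factor $b$ in (2) can be removed, which matters only when $\beta$ tends to zero. The third is the exact dependence on $\tau$ and $n$ when $q=1$.

## A Proof of Lemma 3.8

We use the following result of Norris, Peres and Zhai [16].

**Theorem A.1** *In any MC with $S$ states and from any initial state, the probability that a given state is first reached after exactly $t\ge1$ steps is at most $S/t$.*

Continue the MC beyond period $n$. Let $T_s$ be the first period in which it is in state $s$. For a visited state, let $t_s:=n+1-T_s\in\{1,\dots,n\}$ be the *remaining time*, and set $i_s:=\lfloor\log_2t_s\rfloor$. Sums over $s$ below range over the visited states. We first guess $\sigma_s^n$ from $i_s$, and afterwards we guess $i_s$.

*Step 1: visit counts given the remaining time.* Let $X_1,X_2,\dots\in\mathbb N\cup\{\infty\}$ be independent copies of the return time to $s$, and set
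$$m_s(t):=t/\mathbb E\min\{X_1,t\}.$$
Given the history up to $T_s$, the count $n_s$ is distributed as the first $k$ with $\sum_{l\le k}\min\{X_l,t_s\}\ge t_s$. At that point the sum is at most $2t_s$. Wald's identity and Markov's inequality give the conditional bounds
$$\mathbb E\,n_s\le2m_s(t_s),\qquad\mathbb P(n_s\le k)\le k/m_s(t_s).$$
Since $m_s(t)$ is non-decreasing and $m_s(t)/t$ is non-increasing, $m_s(2^{i_s})\le m_s(t_s)\le2m_s(2^{i_s})$. The difference
$$D_s:=\sigma^n_s-\lfloor\log_2m_s(2^{i_s})\rfloor$$
therefore satisfies $\mathbb P(|D_s|\ge x)\le10\cdot2^{-x}$, conditionally on the history up to $T_s$. Hence, with probability at least $1-\beta/6$,
$$\sum_s2^{|D_s|/2}\le CS/\beta.\tag{9}$$

*Step 2: the range of the remaining times.* Let $\epsilon:=\beta/(12S^2)$. If $1\le t_s\le\epsilon n$, then $s$ is first reached after $n-t_s\ge n/2$ steps. By Theorem A.1, this happens for some $s$ with probability at most $S\cdot\epsilon n\cdot2S/n=\beta/6$. Outside this event,
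$$i_s\in I:=\big\{\lfloor\log_2(\epsilon n)\rfloor,\dots,\lfloor\log_2n\rfloor\big\}\qquad\text{for all visited }s,\tag{10}$$
and $|I|\le C\log(2S/\beta)$.

*Step 3: guessing the remaining times.* For $i\ge0$, let $g_s(i)$ be the expected number of states whose hitting time, for the MC started in $s$, lies in $[2^{i-1},2^{i+1})$. Each positive integer lies in two of these intervals, so $\sum_ig_s(i)\le2S$.

For a visited $s$, let $W_s$ be the realised number of such states for $i=i_s$ and the trajectory that starts at period $T_s$. Put $Y_s:=W_s/g_s(i_s)$, with $0/0:=0$. Since $i_s$ is known at period $T_s$, the strong Markov property gives $\mathbb E\sum_sY_s\le S$. Hence, with probability at least $1-\beta/6$,
$$\sum_sY_s\le6S/\beta.\tag{11}$$

Let $\Omega$ be the set of non-decreasing sequences $\omega=(j_0,\dots,j_m)$ in $I$ with $2^m\le S$. Then $|\Omega|\le2^{|I|+1+\log_2S}\le(2S/\beta)^C$. For $\omega\in\Omega$ and $i\ge0$, define the non-random numbers
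$$\alpha_s^\omega(i):=\frac13\Big[\frac{g_s(i)}{2S}+\sum_{l=0}^m\frac{2^l}{4S}\,\mathbf 1\{i-j_l\in\{0,1\}\}+\frac{\mathbf 1\{i\in I\}}{|I|}\Big].$$
They satisfy $\sum_i\alpha^\omega_s(i)\le1$.

Assume from now on that (9)–(11) hold, which happens with probability at least $1-\beta/2$. The remaining times of the visited states are distinct. Let $k_s$ be the rank of $t_s$ among them, with rank one for the smallest. Let $j_l$ be the value of $i_s$ for the state of rank $2^l$, whenever that rank exists. This defines a sequence $\omega\in\Omega$. We claim that every visited state satisfies
$$\alpha^\omega_s(i_s)\ge\max\Big\{\frac{k_s}{24S(1+Y_s)},\ \frac1{3|I|}\Big\}.\tag{12}$$

The second bound follows from (10). For the first, choose $l$ with $2^l\le k_s<2^{l+1}$, so that $i_s\ge j_l$. If $i_s\le j_l+1$, the middle term of $\alpha_s^\omega$ gives the bound.

Otherwise, the $2^l$ states of lowest rank have remaining times below $2^{j_l+1}\le2^{i_s-1}$. Each of them is first visited strictly between $2^{i_s-1}$ and $2^{i_s+1}$ steps after $T_s$. Thus $W_s\ge2^l>k_s/2$ and $g_s(i_s)\ge k_s/(2Y_s)$. The first term of $\alpha_s^\omega$ then gives the bound.

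*Step 4: the weights.* Set
$$w(B,\sigma):=\frac1{S\binom S{|B|}|\Omega|}\ \sum_{\omega\in\Omega}\ \prod_{s\in B}\ \sum_{i\ge0}\frac{\alpha^\omega_s(i)}{3\big(1+\big|\sigma_s-\lfloor\log_2m_s(2^i)\rfloor\big|\big)^2}.$$
These weights are non-random. They sum to at most one because $\sum_{d\in\mathbb Z}(1+|d|)^{-2}<3$.

Let $B$ be a set of $k\ge1$ visited states. Keeping only the realised sequence $\omega$ and the indices $i=i_s$, we obtain
$$\frac1{w\big(B,(\sigma^n_s)_{s\in B}\big)}\le\Big(\frac{2S}\beta\Big)^C\Big(\frac{3eS}k\Big)^k\ \prod_{s\in B}\frac1{\alpha_s^\omega(i_s)}\ \prod_{s\in B}(1+|D_s|)^2.\tag{13}$$

The ranks are distinct, so $\prod_{s\in B}k_s\ge k!$. By (11), (12) and the inequality of arithmetic and geometric means, the first product in (13) is at most
$$\min\Big\{\frac{(24S)^k}{k!}\Big(1+\frac{6S}{\beta k}\Big)^k,\ (3|I|)^k\Big\}\le\Big(\frac{CbS}k\Big)^{2k}.$$

By (9) and Jensen's inequality, the average of $|D_s|$ over $B$ is at most $2\log_2(CS/(\beta k))$. Since $\log(1/\beta)\le b$, this is at most $CbS/k$. The second product in (13) is therefore also at most $(CbS/k)^{2k}$. As $bS/k\ge1$, taking logarithms in (13) proves the lemma. ■
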